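\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}

\title{From Counting Cliques to Omitting a Node:\\ Hypergraph Projection and its Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of a hypergraph can be read off the maximal cliques of its projected graph. Wang and Kleinberg's impossibility theorem says that, even with no nested hyperedges, the accuracy can be doubly exponentially small in the number $m$ of hyperedges. Their proof uses three lemmas and a cited count of maximal intersecting families. This paper does two things. (1) We prove the theorem in three sentences, with no lemma and no counting, and find that the worst-case accuracy is exactly $0$ for every $m\ge3$. (2) We show by short direct arguments that nothing is lost: accuracy $0$ can occur together with their doubly exponential number of maximal cliques, and their bound holds against every reconstruction method. For completeness, we also include short proofs, by standard arguments, of the other three theorems of their paper.
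\end{abstract}

\section{Introduction}

A hypergraph records which groups of entities interact. Its projected graph records only which pairs have been in a group together. When the graph is all that is available, a natural first guess is that the groups are its maximal cliques.

This guess must miss any hyperedge nested inside another. Wang and Kleinberg \cite{WK} showed that forbidding nested hyperedges does not rescue it. Their Theorem 3 is the quantitative impossibility result that motivates their learning-based method, and we take it as their main theorem.

\xhdr{\underline{The impossibility theorem.}} Let $p^{(\cH)}$ be the accuracy of the guess on $\cH$. Over the Sperner, non-conformal hypergraphs with $m$ hyperedges (see Sec.~\ref{sec:prelim}), the theorem states that
\begin{equation}\label{eq:WK}
\min_{\cH}\,p^{(\cH)}\;\le\;2^{-t(m)}\;\ll\;2^{-m},
\qquad\text{where}\quad t(m)=\binom{m-1}{\lfloor m/2\rfloor-1}.
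\end{equation}
Their argument makes accuracy small by producing very many wrong answers. It is much easier to arrange that there is no right answer. This leads to three questions. \textbf{(Q1)} What is the exact value of the minimum? \textbf{(Q2)} Can the easier route also deliver the $2^{t(m)}$ maximal cliques of the original argument? \textbf{(Q3)} Would another reconstruction method escape the bound?

\xhdr{Previous work.} The only earlier proof of \eqref{eq:WK} that we know is in \cite[Appx.~B.3]{WK}. It partitions the nodes into Venn regions, translates adjacency into intersection of index sets, and matches maximal cliques with maximal intersecting families. It then quotes the bound $\lambda(m)\ge2^{t(m)}$ on the number $\lambda(m)$ of such families on $m$ points from Brouwer, Mills, Mills and Verbeek \cite[Lemma 2.1]{BMMV}. Our proof of \eqref{eq:WK} uses none of these four steps.

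The objects we use are classical. The hypergraph that answers (Q1) is the boundary of a simplex, the standard example of a non-conformal hypergraph. Our contribution there is the observation that it settles \eqref{eq:WK}. For (Q2), representing nodes by sets is a device found in \cite{EGP} and used in \cite{WK}. Choosing among complementary pairs is the standard way to obtain $2^{t(m)}$, and it also underlies the clique covers of Gregory and Pullman \cite{GP}. We write that argument out in full, and add a test for which hyperedges are recovered. No proof below depends on a cited result. Appx.~\ref{sec:related} discusses other related work.

\section{Preliminaries}\label{sec:prelim}

\xhdr{Hypergraph.} We write $[m]=\{1,\dots,m\}$. A hypergraph $\cH=(V,\cE)$ consists of a finite node set $V$ and $m\ge1$ distinct nonempty subsets $E_1,\dots,E_m$ of $V$, its hyperedges. We require every node to lie in a hyperedge. This only makes \eqref{eq:WK} harder, since uncovered nodes would supply arbitrarily many wrong answers.

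\xhdr{Projected Graph.} The projection $G$ has node set $V$, and two distinct nodes are adjacent when some hyperedge contains both. We write $\cM$ for the set of maximal cliques of $G$.

\xhdr{The Two Conditions.} $\cH$ is \emph{Sperner} if no hyperedge contains another. It is \emph{conformal} if $\cM\subseteq\cE$, or equivalently if every clique lies in a hyperedge. These are Conditions I and II of \cite{WK}.

\xhdr{Accuracy.} As in \cite{WK}, a proposed family $\cR$ of node sets is scored by $|\cE\cap\cR|/|\cE\cup\cR|$. The maximal clique algorithm proposes $\cR=\cM$, and $p^{(\cH)}$ is its score.

\section{Analysis of the Worst Case}\label{sec:analysis}

The minimum in \eqref{eq:WK} makes sense only for $m\ge3$, because every hypergraph with at most two hyperedges is conformal. The proofs for this section are in Appx.~\ref{sec:proofs}.

\xhdr{The exact worst-case accuracy (Q1)}

\begin{theorem}\label{thm:main}
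For every $m\ge3$, the $m$ subsets of $[m]$ of size $m-1$ form a Sperner, non-conformal hypergraph with $p^{(\cH)}=0$. Hence the minimum in \eqref{eq:WK} equals $0$, and \eqref{eq:WK} holds.
\end{theorem}

Each hyperedge omits one node, and the other hyperedges join that node to all the rest. The algorithm therefore returns the whole node set and nothing else. Since it finds no true hyperedge, its precision and recall are $0$ as well.

\xhdr{The number of maximal cliques (Q2)}

\noindent Inequality \eqref{eq:WK} does not mention $|\cM|$, but its original proof also shows that $|\cM|$ can be enormous. The next theorem retains this. For $J\subseteq[m]$, define $\cH_J$ by
\[
V=\{S\subseteq[m]:|S|\ge2\}\cup\{\{j\}:j\in J\},
\qquad E_i=\{S\in V:i\in S\}\quad(i\in[m]).
\]

\begin{theorem}\label{thm:count}
Let $m\ge4$ and $J\subseteq[m]$. Then $\cH_J$ is a Sperner, non-conformal hypergraph with $m$ hyperedges, and:
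\begin{itemize}
\item[\textbf{I.}] $E_i$ is a maximal clique if and only if $i\in J$;
\item[\textbf{II.}] $|\cM|\ge2^{t(m)}$.
\end{itemize}
\end{theorem}

It follows that $p^{(\cH_J)}=|J|/(|\cM|+m-|J|)$. With $J=\emptyset$, the algorithm returns at least $2^{t(m)}$ sets and all of them are wrong. With $J=\{1\}$, we get $0<p^{(\cH_J)}<2^{-t(m)}$, so the bound does not depend on admitting examples of accuracy zero. The argument of \cite{WK} corresponds to $J=[m]$; see Appx.~\ref{sec:compare}.

\xhdr{Other reconstruction methods (Q3)}

\noindent Wang and Kleinberg interpret \eqref{eq:WK} as a limit on what the projection alone can reveal. Enlarging each node of Theorem~\ref{thm:main} to a block makes this interpretation precise.

\begin{theorem}\label{thm:any}
Let $m\ge3$ and $s\ge1$ be integers. For every method, possibly randomized, that proposes a family of node sets given only $G$ and $m$, there is a Sperner, non-conformal hypergraph with $m$ hyperedges and $ms$ nodes on which its expected accuracy is at most $m^{1-s}$.
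\end{theorem}

Taking $s=t(m)+1$ gives the bound $2^{-t(m)}$ against every such method.

\section{Exact Reconstruction and Clique Sampling}\label{sec:rest}

This section covers Theorems 1, 2 and 4 of \cite{WK}, which Sec.~\ref{sec:analysis} does not use. The arguments, given in Appx.~\ref{sec:restproofs}, are known ones and we claim no novelty for them.

\xhdr{When maximal cliques suffice.} Part II below is Gilmore's criterion; see \cite{Berge}.

\begin{theorem}\label{thm:gilmore}
\textbf{I.} $\cM=\cE$ if and only if $\cH$ is Sperner and conformal.
\textbf{II.} $\cH$ is conformal if and only if, for all $A,B,D\in\cE$, some hyperedge contains $(A\cap B)\cup(B\cap D)\cup(D\cap A)$.
\end{theorem}

\xhdr{Clique sampler.} There are finitely many cells $c$, each with a set $\cE_c$ of hyperedges and a cost $w_c>0$, and there is a budget $\beta>0$. In \cite{WK}, the cells are the pairs $(n,k)$ with $Q_{n,k}\neq\emptyset$, and $w_{n,k}=|Q_{n,k}|$. A sampler chooses rates $r_c\in[0,1]$ with $\sum_c r_cw_c\le\beta$. It draws random sets $X_c\subseteq\cE_c$, keeping each member of $\cE_c$ with probability $r_c$. Its value is $\mathbb{E}\,|\bigcup_cX_c|$.

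The greedy sampler starts with all rates zero. In each round, let $\Gamma$ be the union of the sets $\cE_c$ taken so far. It picks a cell maximizing $|\cE_c\setminus\Gamma|/w_c$, spends $b=\min\{w_c,\text{remaining budget}\}$, and sets $r_c=b/w_c$. It stops when the budget or the maximum ratio is zero. This is Algorithm 1 of \cite{WK}, which stores $\Gamma$ separately for each hyperedge size.

\begin{theorem}\label{thm:greedy}
If the best sampler has value $q^*>0$, then the greedy sampler has value $q>(1-1/e)\,q^*$.
\end{theorem}

The proof is the usual greedy analysis \cite{NWF,KMN}; a version with a fractional last item appears in \cite{CGL}. Linearity of expectation takes the place of the calculus of random finite sets used in \cite{WK}.

\section{Conclusion}

The impossibility theorem for maximal clique reconstruction follows from one example on $m$ nodes, which also gives the exact worst case. The explosion in the number of maximal cliques is a separate phenomenon. It can accompany total failure, but the theorem does not need it.

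\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Proofs and Additional Discussions for Sec.~\ref{sec:analysis}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The hyperedges $E_i=[m]\setminus\{i\}$ are distinct and of equal size, so $\cH$ is Sperner. Any two nodes lie together in $E_i$ for any third node $i$, so $G$ is complete and its only maximal clique is $[m]$. This is not a hyperedge, so $\cH$ is not conformal and $\cE\cap\cM=\emptyset$, which gives $p^{(\cH)}=0$.
\end{proof}

The comparison $2^{-t(m)}\ll2^{-m}$ in \eqref{eq:WK} is asymptotic. It holds because $t(m)\ge\binom{m-1}{2}$ for $m\ge6$, so $t(m)-m\to\infty$.

No case is omitted by taking $m\ge3$. For $m=1$, every clique lies in $E_1=V$. For $m=2$, a clique contained in neither hyperedge would have a node lying only in $E_1$ and a node lying only in $E_2$, and these are not adjacent.

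\subsection{Proof of Theorem~\ref{thm:count}}

\begin{proof}
By construction, two distinct nodes are adjacent exactly when they intersect. The node $W_i=[m]\setminus\{i\}$ lies in every hyperedge except $E_i$, so the hyperedges are distinct and none contains another. The clique formed by $\{1,2\},\{2,3\},\{1,3\}$ lies in no hyperedge, so $\cH_J$ is not conformal.

\textbf{Part I:} If $i\notin J$, then $W_i$ intersects every node, so it can be added to the clique $E_i$. If $i\in J$, then $E_i$ contains the node $\{i\}$, which intersects no node outside $E_i$, so $E_i$ is maximal.

\textbf{Part II:} Let $\cA$ consist of the $t(m)$ subsets of $[m]$ that have size $\lfloor m/2\rfloor$ and contain $1$. Write $\bar A=[m]\setminus A$. Since $m\ge4$, both $A$ and $\bar A$ are nodes. For distinct $A,B\in\cA$:
\begin{itemize}
\item $A$ meets $B$, because both contain $1$;
\item $A$ meets $\bar B$, because $A\not\subseteq B$;
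\item $\bar A$ meets $\bar B$, because each contains more than half of $\{2,\dots,m\}$.
\end{itemize}
So each of the $2^{t(m)}$ ways to choose one node from every pair $\{A,\bar A\}$ gives a clique. Extend each to a maximal clique. Different choices have different extensions, since no clique contains both $A$ and $\bar A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

\begin{proof}
Partition $V=[ms]$ uniformly at random into blocks $B_1,\dots,B_m$ of size $s$, and let $E_i=V\setminus B_i$. These hyperedges are distinct and of equal size, so $\cH$ is Sperner. Any two nodes avoid some block, so $G$ is complete and $\cH$ is not conformal.

The method sees the same input for every partition, so its output $\cR$ is independent of the partition. Each $B_i$ is a uniformly random $s$-subset, so a fixed set is a hyperedge with probability at most $m/\binom{ms}{s}\le m^{1-s}$. Now condition on $\cR$. If $\cR$ is empty, the accuracy is $0$. Otherwise it is at most $|\cE\cap\cR|/|\cR|$, whose mean is at most $m^{1-s}$. Thus the expected accuracy averaged over partitions is at most $m^{1-s}$, and some partition achieves this bound.
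\end{proof}

\subsection{Comparison with the Original Argument}\label{sec:compare}

Lemma 7 of \cite{WK} is used to identify maximal cliques with maximal intersecting families on $[m]$. This identification needs a hypothesis on $\cH$: the hypergraph of Theorem~\ref{thm:main} has only one maximal clique. It is valid when every nonempty Venn region is occupied, as in $\cH_{[m]}$, where it holds by definition.

In $\cH_{[m]}$, however, all $m$ hyperedges are recovered, so the accuracy is $m/\lambda(m)$. The quoted bound on $\lambda(m)$ then gives only $m\,2^{-t(m)}$, and the extra factor can matter. For $m=4$ there are $12$ maximal intersecting families: four that contain a singleton, and $2^3$ that do not. The accuracy is therefore $1/3$, whereas \eqref{eq:WK} asks for $1/8$. Theorems~\ref{thm:main} and~\ref{thm:count} both give the bound as stated.

\section{Proofs for Sec.~\ref{sec:rest}}\label{sec:restproofs}

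\subsection{Proof of Theorem~\ref{thm:gilmore}}

\begin{proof}
\textbf{Part I:} Both sides imply that $\cH$ is conformal, so assume it is. Then every hyperedge is a clique and every clique lies in a hyperedge, so $\cM$ is the set of inclusion-maximal hyperedges. This set equals $\cE$ exactly when $\cH$ is Sperner.

\textbf{Part II, ``only if'' direction:} Each node of the stated union lies in at least two of $A,B,D$, so any two of its nodes share one of them. The union is thus a clique, and lies in a hyperedge.

\textbf{Part II, ``if'' direction:} We show by induction on $|C|$ that every clique $C$ lies in a hyperedge. For $|C|\le2$ this follows from the definitions. Otherwise take distinct $a,b,d\in C$ and hyperedges $A\supseteq C\setminus\{a\}$, $B\supseteq C\setminus\{b\}$, $D\supseteq C\setminus\{d\}$. Each node of $C$ lies in at least two of them. So $C$ lies in the stated union, and hence in a hyperedge.
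\end{proof}

\subsection{Proof of Theorem~\ref{thm:greedy}}

\begin{proof}
While budget remains, every cell taken so far has rate $1$, so the current value is $|\Gamma|$. Put $\Delta=\max_c|\cE_c\setminus\Gamma|/w_c$. For an optimal sampler with rates $r_c^*$ and random sets $X_c^*$,
\[
q^*-|\Gamma|\;\le\;\sum_c\mathbb{E}\,|X_c^*\setminus\Gamma|\;=\;\sum_cr_c^*\,|\cE_c\setminus\Gamma|\;\le\;\beta\Delta .
\]
If the greedy sampler stops with budget remaining, then $\Delta=0$, and so $q=q^*$. Otherwise its rounds spend amounts $b_i>0$ that sum to $\beta$. Round $i$ raises the value by exactly $b_i\Delta$, which is at least a fraction $b_i/\beta$ of the current gap to $q^*$. Therefore
\[
q^*-q\;\le\;q^*\prod_i(1-b_i/\beta)\;<\;q^*\prod_ie^{-b_i/\beta}\;=\;q^*/e.\qedhere
\]
\end{proof}

\section{Additional Related Work}\label{sec:related}

\xhdr{Edge Clique Cover.} For $t>1$, Gregory and Pullman \cite{GP} showed that the least number of cliques covering the edges of $K_{2t}$ minus a perfect matching is the least $m$ with $t\le\binom{m-1}{\lceil m/2\rceil}$. This binomial coefficient equals $t(m)$, and the nodes $A,\bar A$ in the proof of Theorem~\ref{thm:count} induce exactly that graph with $t=t(m)$. Cygan, Pilipczuk and Pilipczuk \cite{CPP} use the many maximal cliques of these graphs in a doubly exponential complexity lower bound.

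\xhdr{Random Hypergraphs.} Recovery from a projection has been analyzed for random uniform hypergraphs \cite{BGP,BGPY}, for noisy projections \cite{GLX}, and for mixed hyperedge sizes \cite{MG}. The first three papers include impossibility results against all estimators in their random models. Theorem~\ref{thm:any} is an elementary worst-case counterpart in which the number of hyperedges is fixed.

\end{document}
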